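\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Vm}{V_{\max}}

\title{A Short Proof of the Optimality Guarantees for\\ Weighted Sparse Tree Search in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observable weighted sparse sampling (POWSS) plans with continuous observations by weighting state particles with observation likelihoods. The main theorem of Lim, Tomlin and Sunberg states that, with high probability, all of its $Q$-value estimates are accurate. We give a short proof that uses one Chernoff bound for each estimate. The proof rests on the fact that the history of a node at depth $d$ is produced by at most $d$ particles. It yields the theorem with its original constants, and improves the dependence of the required width on the R\'enyi divergence bound from quadratic to linear, up to logarithms. Convergence of the closed-loop policy follows from the law of large numbers and needs no divergence bound.
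\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), an agent must act on noisy observations of a hidden state. Online planners do this by searching a tree of simulated futures. When observations are continuous, no two simulations produce the same one, so planners such as POMCPOW \citep{SK18} and DESPOT-$\alpha$ \citep{GHL19} share particles between observations and weight them by likelihood.

\citet{LTS20} introduced partially observable weighted sparse sampling (POWSS) to justify this weighting. Their main result (their Theorem~2) bounds the error of every $Q$-value estimate in the tree, and from it they derive near-optimality of the policy (their Theorem~3). Their proof first develops a tail bound for self-normalized importance sampling by estimating its bias. It then treats the leaves, and finally splits the error at an inner node into four terms, three of which need the tail bound.

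Two steps of that argument are incomplete as written. Its Appendix~A applies to a ratio of sums a Hoeffding bound that was derived for a single sum. Its Appendix~B asserts that a bound for fixed observations remains valid when the observations depend on the particles. This needs an argument, because conditioning on an observation changes the law of the particle that emitted it.

The proof given here avoids the first step and supplies the second. It has three ingredients.
\begin{enumerate}
\item Each particle carries a single number $Y_i$, its reward plus the discounted optimal value after its observation. There is then one sampling error per estimate, and leaves need no separate treatment.
\item A weighted average of the $Y_i$ exceeds $q+\lambda$ exactly when $\sum_i w_i(Y_i-q-\lambda)>0$. This is a plain sum, so no bias has to be estimated.
\item Freezing the at most $d$ particles that emitted a node's observations fixes its history and leaves the other particles independent. Each frozen particle costs a factor $e$ in the Chernoff bound.
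\end{enumerate}
The only concentration result we quote is Hoeffding's lemma. No result of \citet{LTS20} is used.

Sections~\ref{sec:prelim} and~\ref{sec:related} fix notation and discuss earlier work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:is} proves the Chernoff bound. Section~\ref{sec:conv} states and proves the two guarantees.

\section{Preliminaries}\label{sec:prelim}

\paragraph{POMDP formulation.}
We write $S,A,O$ for the state, action and observation spaces, $\mathcal{T}$ for the transition kernel, $R(s,a)$ for the reward, $\gamma\in[0,1)$ for the discount and $b_0$ for the initial belief. Observations have density $\Z(o|a,s')$ with respect to a $\sigma$-finite measure $do$. Let $bao$ be the Bayesian update of the belief $b$. For horizon $D$, the optimal values satisfy $V_D^*=0$ and
\begin{equation}\label{eq:bellman}
Q_d^*(b,a)=\E[R(s,a)+\gamma V_{d+1}^*(bao)\mid b],\qquad V_d^*(b)=\max_a Q_d^*(b,a).
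\end{equation}

\paragraph{Generative models.}
A call $G(s,a)$ returns $s'\sim\mathcal{T}(\cdot|s,a)$, $o'\sim\Z(\cdot|a,s')$ and $r=R(s,a)$. A \emph{rollout} of a fixed action sequence draws $s_0\sim b_0$ and then applies $G$ once for each action. We write $\mathcal{Q}^d$ for the law of the states $x=(s_0,\dots,s_d)$ in a rollout of $a_1,\dots,a_d$.

\paragraph{Probability notation.}
For a fixed history $h=(a_1,o_1,\dots,a_d,o_d)$, put
\[
L_h(x)=\prod_{n=1}^d \Z(o_n|a_n,s_n),\qquad p(h)=\E_{x\sim\mathcal{Q}^d}L_h(x).
\]
Then $\int p(hao)\,do=p(h)$. Histories with $p(h)=\infty$ thus form a null set, and we ignore them. By Bayes' rule, the posterior law $\mathcal{P}^d$ of $x$ has density $L_h/p(h)$ with respect to $\mathcal{Q}^d$, and the belief $b_h$ is the law of $s_d$ under $\mathcal{P}^d$. We abbreviate $Q^*(h,a)=Q_d^*(b_h,a)$ and $V^*(h)=V_d^*(b_h)$. If $p(h)=0$ there is no belief, and we set both to $0$.

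Take a rollout of $a_1,\dots,a_d,a$, and let $o'$ be its last observation. Bayes' rule turns \eqref{eq:bellman} into
\begin{equation}\label{eq:mean}
\E[L_h(x)\,Y]=p(h)\,Q^*(h,a),\qquad\text{where } Y=R(s_d,a)+\gamma V^*(hao').
\end{equation}

\section{Additional Related Work}\label{sec:related}

The outer structure of our proof, a union bound followed by induction from the leaves, is that of \citet{KMN02} and \citet{LTS20}. The recursion for the loss of a greedy policy goes back to \citet{SY94}. \citet{LBKTS23} adapt the POWSS analysis to particle belief MDPs and keep its tail bound. For fully observed MDPs, \citet{LI26} apply that same tail bound to reward and next value together, as in our first ingredient.

Exponential bounds for self-normalized estimators are well known; see \citet{DGMO11} and \citet[Theorem~8]{CSTMO22}. Clearing the denominator is a standard device, and a mean squared error linear in the weight bound follows from \citet{APSS17}. Freezing a trajectory while the other particles stay random is familiar from conditional sequential Monte Carlo \citep{ADH10}, and working with unnormalized weights is routine in filtering \citep{DM04}. Our contribution is to combine these devices in a tree whose observations come from its own particles.

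\section{Algorithm}\label{sec:alg}

POWSS with width $C$ starts from $C$ independent draws from $b_0$, each of weight $1/C$. Given a particle set $\bar b=\{(s_i,w_i)\}_{i=1}^C$ at depth $d<D$, it does the following for each action $a$, always with fresh randomness.
\begin{enumerate}
\item Draw $(s_i',o_i',r_i)$ from $G(s_i,a)$, independently for $i=1,\dots,C$.
\item For $j=1,\dots,C$, form the child $\bar b_j'=\{(s_i',\,w_i\Z(o_j'|a,s_i'))\}_{i=1}^C$.
\item With $w=\sum_i w_i$, return
\[
\hat Q_d(\bar b,a)=\frac1w\sum_{j=1}^C w_j\bigl(r_j+\gamma\hat V_{d+1}(\bar b_j')\bigr).
\]
\end{enumerate}
Here $\hat V_d=\max_a\hat Q_d(\cdot,a)$ and $\hat V_D=0$. If $w=0$ we take the output to be $0$. The selected action maximizes $\hat Q_0$.

A \emph{node} at depth $d$ is an address $(a_1,j_1,\dots,a_d,j_d)$, so there are $(|A|C)^d$ of them. Its history $h$ is random: $o_n$ is the observation emitted by particle $j_n$ at step $n$. Its weights are $w_i=L_h(x_i)/C$, where $x_i$ lists the states of particle $i$ along the address.

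\section{Importance Sampling}\label{sec:is}

We need a tail bound for a self-normalized (SN) average in which a few samples have the wrong distribution. We use the lemma of \citet{H63}: if $Y\in[-1,1]$ has mean $q$, then $\E e^{\theta(Y-q)}\le e^{\theta^2/2}$ for all real $\theta$.

\begin{theorem}[SN Concentration with $k$ Exceptions]\label{thm:sn}
Let $M\ge1$, $|q|\le V$ and $0<\lambda\le2V$. Let $(W_i,Y_i)$, $i=1,\dots,C$, be independent random pairs in $[0,M]\times[-V,V]$. Suppose that all but at most $k$ of them satisfy $\E W_i=1$ and $\E[W_iY_i]=q$. Then, with probability at least $1-2\exp\bigl(k-C\lambda^2/(8MV^2)\bigr)$,
\[
\Bigl|\sum_i W_i(Y_i-q)\Bigr|<\lambda\sum_i W_i .
\]
\end{theorem}

\begin{proof}
Rescale so that $V=1$. Put $\kappa=\lambda^2/(8M)$ and $z_i=\frac\lambda2(Y_i-q-\lambda)$. Since $\kappa\le\frac12$ and $z_i\le\frac\lambda2(2-\lambda)\le\frac12$, every index satisfies $\E e^{W_iz_i/M}\le e^{1/2}\le e^{1-\kappa}$.

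If $i$ is not exceptional, then $W_i\,d\mathbb{P}$ is a probability measure under which $Y_i$ has mean $q$. Hoeffding's lemma under this measure gives
\[
\E[W_ie^{z_i}]\le e^{-3\lambda^2/8}\le1-\lambda^2/8,
\]
because $e^{-3u}\le1-u$ on $[0,\frac12]$. By convexity, $e^{uz}\le1+u(e^z-1)$ for $u\in[0,1]$. Taking $u=W_i/M$ yields $\E e^{W_iz_i/M}\le1-\kappa\le e^{-\kappa}$. Markov's inequality now gives
\[
\mathbb{P}\Bigl(\sum_iW_i(Y_i-q-\lambda)\ge0\Bigr)\le\prod_i\E e^{W_iz_i/M}\le e^{k-C\kappa}.
\]
The other tail follows on replacing $(Y_i,q)$ by $(-Y_i,-q)$.
\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{Assumptions and Guarantees}

The assumptions are those of \citet{LTS20}, whose $d_\infty^{\max}$ we call $M$.
\begin{enumerate}[(i)]
\item $A$ is finite, and $S$ and $O$ are standard Borel spaces, continuous or discrete.
\item For every $d<D$, every action sequence and almost every observation sequence, $d_\infty(\mathcal{P}^d\|\mathcal{Q}^d)\le M$. That is, $L_h(x)\le Mp(h)$ for $\mathcal{Q}^d$-almost every $x$.
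\item $R$ is Borel and $|R|\le R_{\max}$. We put $\Vm=R_{\max}/(1-\gamma)$.
\item $G$ can be sampled and $\Z$ can be evaluated.
\item The horizon $D$ is finite.
\end{enumerate}
The inequality in (ii) is automatic when $p(h)=0$, and the case $d=0$ shows that $M\ge1$. By (iii), all values, all estimates and the variable $Y$ in \eqref{eq:mean} lie in $[-\Vm,\Vm]$.

\begin{theorem}[Accuracy of All $Q$-Value Estimates]\label{thm:q}
Assume (i)--(v), and let $\lambda>0$ and $C\ge1$. Outside an event of probability at most
\begin{equation}\label{eq:fail}
3|A|(3|A|C)^{D-1}\exp\Bigl(-\frac{C\lambda^2}{8M\Vm^2}\Bigr),
\end{equation}
every node at every depth $d<D$, with history $h$ and particle set $\bar b$, satisfies
\begin{equation}\label{eq:acc}
|Q^*(h,a)-\hat Q_d(\bar b,a)|\le\frac{\lambda}{1-\gamma}\qquad\text{for all }a\in A.
\end{equation}
In particular, given $\epsilon>0$, this holds with probability at least $1-\delta$ under the conditions of \citet{LTS20}:
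\begin{equation}\label{eq:orig}
\begin{gathered}
\lambda=\frac{\epsilon(1-\gamma)^2}{5},\qquad
t_{\max}=\frac{\lambda}{3\Vm M}-\frac1{\sqrt C}>0,\\
\delta=\frac{\lambda}{\Vm D(1-\gamma)^2}\ge3|A|(3|A|C)^De^{-Ct_{\max}^2}.
\end{gathered}
\end{equation}
\end{theorem}

In closed loop, the agent at time $t$ runs POWSS from its exact Bayesian belief with horizon $D-t$ and plays the selected action. Let $V^{\mathrm{POWSS}}$ be the expected discounted return, where the expectation includes the planner's randomness.

\begin{theorem}[Convergence of the Policy]\label{thm:policy}
Assume (i) and (iii)--(v), and let $\epsilon>0$. For all sufficiently large $C$,
\[
V^*(b_0)-V^{\mathrm{POWSS}}(b_0)\le\epsilon .
\]
If (ii) holds with the same $M$ for every call of the planner, then any $C$ satisfying \eqref{eq:orig} suffices.
\end{theorem}

Both proofs start from one inequality. For a particle set $\bar b$ at depth $d$, a history $h$ of length $d$ and an action $a$, put
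\[
Y_i=r_i+\gamma V^*(hao_i'),\qquad \Delta_i=|\hat V_{d+1}(\bar b_i')-V^*(hao_i')| .
\]
Step 3 of the algorithm and the triangle inequality give
\begin{equation}\label{eq:step}
w\,|\hat Q_d(\bar b,a)-Q^*(h,a)|\le\Bigl|\sum_iw_i\bigl(Y_i-Q^*(h,a)\bigr)\Bigr|+\gamma\sum_iw_i\Delta_i .
\end{equation}
If $d=D-1$ then $\Delta_i=0$. Otherwise $\Delta_i$ is at most the largest $Q$-value error at child $i$.

\subsection{Concentration at a Single Node}

Call a node--action pair \emph{good} if either $p(h)=w=0$ or $\bigl|\sum_iw_i(Y_i-Q^*(h,a))\bigr|<\lambda w$.

\begin{lemma}[Single-Node Bound]\label{lem:node}
Assume (i)--(v) and $0<\lambda\le2\Vm$. A fixed pair at depth $d<D$ fails to be good with probability at most $2\exp\bigl(d-C\lambda^2/(8M\Vm^2)\bigr)$.
\end{lemma}

\begin{proof}
Fix the node $(a_1,j_1,\dots,a_d,j_d)$ and the action $a$. Weights never affect the draws, so along this address the $C$ particles perform independent rollouts of $a_1,\dots,a_d,a$.

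We first check that $L_h(x_i)\le Mp(h)$ almost surely for all $i$, although $h$ is random. By (ii) and Fubini's theorem, for almost every $x_i$ the observation sequences violating this bound form a null set. Given all the states, the node's observations have a joint density, so they almost surely avoid these $C$ null sets.

Now condition on the entire rollouts of particles $j_1,\dots,j_d$. This fixes $h$ and does not change the joint law of the other rollouts. If $p(h)=0$, then $w=0$ almost surely and the pair is good. Otherwise put $W_i=L_h(x_i)/p(h)\in[0,M]$, which is proportional to $w_i$. The pairs $(W_i,Y_i)$ are conditionally independent. Those with $i\in\{j_1,\dots,j_d\}$ are constants, and by \eqref{eq:mean} the others satisfy $\E W_i=1$ and $\E[W_iY_i]=Q^*(h,a)$. Apply Theorem~\ref{thm:sn} with $k=d$, and average over the frozen rollouts.
\end{proof}

\subsection{Induction from the Leaves}

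\begin{proof}[Proof of Theorem~\ref{thm:q}]
If $\lambda>2\Vm$, then \eqref{eq:acc} always holds. Otherwise, sum Lemma~\ref{lem:node} over all node--action pairs. Since
\[
\sum_{d=0}^{D-1}|A|(|A|C)^d\cdot2e^d\le3|A|(3|A|C)^{D-1},
\]
all pairs are good outside an event of probability at most \eqref{eq:fail}.

When all pairs are good, \eqref{eq:acc} follows by backward induction on $d$. If $p(h)=w=0$, both the value and its estimate are $0$. Otherwise $w>0$, and \eqref{eq:step} bounds the error by $\lambda+\gamma\lambda/(1-\gamma)=\lambda/(1-\gamma)$.

Finally, \eqref{eq:orig} implies $t_{\max}^2\le\lambda^2/(9M^2\Vm^2)\le\lambda^2/(8M\Vm^2)$, so \eqref{eq:fail} is at most $\delta$.
\end{proof}

This completes the proof of the main theorem.

\subsection{Performance of the Closed-Loop Policy}

Assumption (ii) concerns trees rooted at $b_0$, whereas the agent also plans from later beliefs. To cover those trees, we show that convergence at the root does not need (ii).

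\begin{lemma}[Mean Convergence at the Root]\label{lem:root}
Assume (i) and (iii)--(v). For every initial belief, horizon and action, the root estimate satisfies $\E|\hat Q_0-Q_0^*|\to0$ as $C\to\infty$.
\end{lemma}

\begin{proof}
For a \emph{fixed} history $h$ of length $d<D$, draw $x_1,\dots,x_C$ independently from $\mathcal{Q}^d$. Let $\bar b_h$ consist of their last states with weights $w_i=L_h(x_i)/C$. Run the algorithm on $\bar b_h$ and put
\[
\eta_C(h,a)=\E\bigl[w\,|\hat Q_d(\bar b_h,a)-Q^*(h,a)|\bigr]\le2\Vm\,p(h).
\]
Condition on all $x_i$ and $s_i'$. The child built from an observation $o$ is then $\bar b_{hao}$, formed from the sequences $(x_i,s_i')$, whichever particle emitted $o$. Writing $\Delta(o)$ for the conditional mean of its value error, we have
\[
\E\Bigl[\sum_jw_j\Delta_j\Bigm|(x_i,s_i')_i\Bigr]=\int\Bigl(\sum_jw_j\Z(o|a,s_j')\Bigr)\Delta(o)\,do .
\]
The sum in parentheses is the total weight of $\bar b_{hao}$. Taking expectations in \eqref{eq:step} therefore gives
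\[
\eta_C(h,a)\le\E\Bigl|\frac1C\sum_iL_h(x_i)\bigl(Y_i-Q^*(h,a)\bigr)\Bigr|+\gamma\sum_{a'}\int\eta_C(hao,a')\,do,
\]
where the last term is absent if $d=D-1$.

The summands in the first term are i.i.d.\ and integrable, with mean $0$ by \eqref{eq:mean}. That term tends to $0$ by the $L^1$ law of large numbers. The second tends to $0$ by backward induction on $d$ and dominated convergence, with dominating function $2\Vm\,p(hao)$. Hence $\eta_C(h,a)\to0$. For the empty history $w=1$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Let $\ell_t(b)=V_t^*(b)-V_t^{\mathrm{POWSS}}(b)\in[0,2\Vm]$, and let $\hat a$ be the action selected at belief $b$ and time $t$. Then $\ell_D=0$, and \eqref{eq:bellman} gives
\begin{equation}\label{eq:loss}
\ell_t(b)\le\E[V_t^*(b)-Q_t^*(b,\hat a)]+\gamma\max_a\E[\ell_{t+1}(bao)\mid b].
\end{equation}
Since $\hat a$ is greedy, $V_t^*(b)-Q_t^*(b,\hat a)$ is at most twice the largest error at the root. By Lemma~\ref{lem:root}, the first term of \eqref{eq:loss} tends to $0$. Backward induction on $t$ and bounded convergence give $\ell_t(b)\to0$ for all $t$ and $b$, which proves the first claim.

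For the second, Theorem~\ref{thm:q} applies to every call, and \eqref{eq:fail} only decreases with a shorter horizon. The first term of \eqref{eq:loss} is then at most $2\lambda/(1-\gamma)+2\Vm\delta$. Unrolling \eqref{eq:loss},
\[
\ell_0(b_0)\le\frac{2\lambda}{(1-\gamma)^2}+2D\Vm\delta=\frac{4\lambda}{(1-\gamma)^2}<\epsilon.\qedhere
\]
\end{proof}

\section{Conclusion}

The accuracy theorem for POWSS follows from one Chernoff bound per estimate, because each history in the tree depends on only a few particles. The divergence bound $M$ enters only through the rate: the exponent in \eqref{eq:fail} is proportional to $1/M$, and the policy converges even when no such bound exists. The argument uses the fact that POWSS never resamples. A planner that resamples, or that expands its tree adaptively, couples the rollouts and would need a replacement for Lemma~\ref{lem:node}.

\end{document}
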